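# EXACT MINIMAX RISK FOR A MEAN WITH FINITE VARIANCE UNDER SYMMETRIC AND ASYMMETRIC LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We ask whether the local asymptotic minimax bounds of Hájek and Takagi for a mean can be attained uniformly over all distributions with finite variance, a class on which the central limit theorem is not uniform. For every sufficiently high fixed confidence level, a randomly trimmed mean attains the normal quantile exactly in the limit, without knowledge of the variance. For asymmetric losses we find an obstruction: unless a third-order identity holds, any uncertainty about the variance makes the bound unattainable. When the variance is known, an explicit estimator attains the bound for every LINEX loss and for a class of strongly asymmetric convex losses that includes linear ones.

*Key words and phrases.* Local asymptotic minimax bound, asymmetric loss, heavy tails, sub-Gaussian estimator, random trimming, zero bias transformation.

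## 1. Introduction

Hájek (1972) showed that under local asymptotic normality and a symmetric loss, the risk of a centered normal variable is a lower bound for the local minimax risk. Takagi (1994) removed the symmetry. His bound is the risk of an optimally shifted normal variable, and he concluded that this shift is the only effect of asymmetry. Related results are due to Lepskii (1987) and Bhattacharya and Basu (2006).

For the mean of an unknown distribution, the sample mean attains Hájek's bound under uniform integrability conditions [see Levit (1975)]. If only a finite variance is assumed, Poisson experiments appear among the limits. The worst-case probability that the sample mean errs by more than $z\sigma/\sqrt n$ is then of order $z^{-2}$.

Better estimators exist. For a known variance and an error probability $\delta$, Catoni (2012) obtained the asymptotic radius $\sigma\sqrt{2\log(2/\delta)/n}$. Lee and Valiant (2022) obtained $(1+o(1))\sigma\sqrt{2\log(1/\delta)/n}$ without knowledge of $\sigma$, where $o(1)$ vanishes as $\delta\to0$ and $n^{-1}\log(1/\delta)\to0$. These results match the exponent of the normal tail, but they do not determine the minimax risk at any fixed $\delta$. Devroye, Lerasle, Lugosi and Oliveira (2016) raised the question of reaching the normal quantile itself, for estimators that serve many levels at once. The results of that precision known to us require more than a second moment [e.g., Oliveira, Orenstein and Rico (2025)].

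We prove that, for every $z$ above an absolute constant, there are estimators $T_n$, depending on $z$ but not on $\sigma$, such that

$$\lim_{n\to\infty}\ \sup_{P:\,0<\sigma(P)<\infty}P\left(|T_n-\mu(P)|>\frac{z\sigma(P)}{\sqrt n}\right)=2\{1-\Phi(z)\}.$$

This is Hájek's bound, so heavy tails and an unknown variance together cost nothing. We then show that the corresponding statement fails as soon as the two tails receive unequal weights. It also fails for every asymmetric linear loss and every LINEX loss. In this uniform sense, asymmetry does more than shift the problem. Finally, when the variance is known, we attain Takagi's bound for a class of asymmetric convex losses. The absolute constants in the two positive results are not evaluated; see Remark 4.5.

Our first estimator is a randomized relative of that of Lee and Valiant. The quadratic weights and the amount of trimming are their ideas. We select the trimmed observations by priority sampling [Duffield, Lund and Thorup (2007)] and keep a uniform fraction of the last one. The selection makes the remaining observations conditionally independent. The uniform fraction reproduces, up to a small error, the zero bias transformation of Goldstein and Reinert (1997), and this removes lattice effects. Our second estimator rests on an inequality of Delyon (2009).

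Section 2 fixes the setting. Section 3 treats samples of Poisson size, Section 4 proves the main theorems, and Section 5 applies them to three families of losses. Two elementary lemmas are proved in the Appendix.

## 2. Notation and assumptions

Let $X_1,X_2,\ldots$ be independent with distribution $P$, mean $\mu$ and variance $\sigma^2$. Write $\bar X$ for the mean of the first $n$ observations and $S_n^2=n^{-1}\sum_{i\le n}(X_i-\bar X)^2$. We consider the classes

$$\mathcal P=\{P:0<\sigma<\infty\},\qquad \mathcal P_\eta=\{P:|\mu|\le1,\ |\sigma-1|\le\eta\},\quad 0\le\eta<1.$$

Estimators may be randomized. The risk is $R_n(T_n,P)=E\,\ell(\sqrt n(T_n-\mu)/\sigma)$. The variable $Z$ is standard normal, with density $\varphi$ and tail $\bar\Phi=1-\Phi$, and $\varphi_v$ is the $N(0,v)$ density. Put $g(\beta)=E\ell(\beta+Z)$. The variables $U,U_1,U_2,\ldots$ are independent, uniform on $(0,1)$ and independent of the data.

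**ASSUMPTION A.**

(A1) $\ell\ge0$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$.

(A2) $\int\ell(x)e^{-cx^2}dx<\infty$ for all $c>0$.

(A3) $g$ has a unique minimizer $\beta_0$, and $\ell(\pm\infty)>g(\beta_0)$.

The next assumption is needed only for Theorem 4.3.

**ASSUMPTION B.** $\ell$ is convex, and the measure $\ell''$ is a point mass or has a log-concave density.

Each of our classes $\mathcal Q$ contains $N(\mu,1)$ for $|\mu|\le1$. Under Assumption A, the bound of Hájek and Takagi therefore gives

$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{P\in\mathcal Q}R_n(T_n,P)\ge g(\beta_0).\tag{2.1}$$

To see this directly, note that the uniform prior on $[-1,1]$ has Bayes risk at least $(1-b/\sqrt n)\inf_\beta\int_{-b}^b\ell(\beta+x)\varphi(x)dx$. By compactness of $[-\infty,\infty]$, the infimum increases to $g(\beta_0)$ as $b\to\infty$.

**DEFINITION 2.1.** Order the observations by increasing values of $U_i/(X_i-\bar X)^2\in(0,\infty]$, breaking ties arbitrarily. Give weight $0$ to the first $k-1$, weight $U$ to the $k$th and weight $1$ to the rest. The resulting weighted average $T_{n,k}$ is the *randomly trimmed mean*.

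**DEFINITION 2.2.** A *Poisson sample of scale $z$* is a Poisson point process $\{y_i\}$ on $\mathbb R\setminus\{0\}$ whose intensity $\nu$ is finite and satisfies $\int y\,d\nu=0$ and $\int y^2d\nu=z^2$.

For example, if $N$ is Poisson with mean $n$, the nonzero values among $z(X_i-\mu)/(\sigma\sqrt n)$, $i\le N$, form such a sample. We measure its nonnormality and its skewness by

$$\varepsilon=\int\min(y^2,y^4)\,d\nu,\qquad \alpha=\frac1z\int_{|y|\le1}y^3d\nu.$$

The Cauchy–Schwarz inequality gives $\alpha^2\le\varepsilon$. If $f(y)=f_1y+f_2y^2+f_3y^3+O(y^4)$ for $|y|\le1$ and $f(y)=O(y^2)$ for $|y|>1$, then

$$\int f\,d\nu=f_2z^2+f_3z\alpha+O(\varepsilon).\tag{2.2}$$

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. In Lemmas 3.1–3.4 they are absolute, as are the constants in $O(\cdot)$.

## 3. Preliminary lemmas

Let $Y$ be a constant plus a compound Poisson variable with Lévy measure $\Pi$ and finite variance. The Mecke formula [Last and Penrose (2018), Chapter 4] gives, for Lipschitz $f$, the zero bias identity

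$$E(Y-EY)f(Y)=\int x\,E\{f(Y+x)-f(Y)\}\,d\Pi=\int x^2Ef'(Y+Ux)\,d\Pi.\tag{3.1}$$

For a function $h$, define

$$H_h(d,v,\lambda)=\int h(x)\left(\varphi_v-\frac\lambda6\varphi_v'''\right)(x-d)\,dx.$$

If the integrals of $|h|$ over unit intervals are bounded by an absolute constant, then so is each partial derivative of $H_h$ on $\mathbb R\times[\frac12,2]\times[-1,1]$.

Part (ii) of the first lemma is a version of an expansion of El Karoui and Jiao (2009).

**LEMMA 3.1.** *Let $Y$ be as above, with mean $d$ and variance $v\in[\frac12,2]$. Put $\lambda=\int x^3d\Pi$ and $\lambda_4=\int x^4d\Pi<\infty$.*

(i) *$Y$ falls in any interval of length $l$ with probability at most $C(l+\sqrt{\lambda_4})$.*

(ii) *If $h$ is Lipschitz and $h'$ has finite total variation $\|h''\|$, then $|Eh(Y)-H_h(d,v,\lambda)|\le C\lambda_4\|h''\|$.*

PROOF. We may take $d=0$ and $v=1$. By the Berry–Esseen theorem for compound Poisson laws [Michel (1993)], the Kolmogorov distance between $Y$ and $Z$ is at most $C\int|x|^3d\Pi\le C\sqrt{\lambda_4}$. This proves (i).

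The error in (ii) vanishes for affine $h$, so it suffices to treat $h(x)=(x-a)_+$ uniformly in $a$. The bounded solution of $xf-f'=h-Eh(Z)$ is

$$f(x)=\begin{cases}E(Z-a)_+\int_0^\infty e^{rx-r^2/2}dr,&x\le a,\\[2pt] 1-E(a-Z)_+\int_0^\infty e^{-rx-r^2/2}dr,&x>a.\end{cases}$$

Thus $f''$ increases on each side of $a$, jumps by $-1$ at $a$ and vanishes at $\pm\infty$. Its total variation is $2$, and hence $|Ef''(Y+r)-Ef''(Z)|\le C(\sqrt{\lambda_4}+|r|)$. By (3.1),

$$Eh(Y)-Eh(Z)=\int x^2\,E\int_0^{Ux}f''(Y+r)\,dr\,d\Pi=\frac\lambda2Ef''(Z)+O(\lambda_4).$$

Integration by parts gives $3Ef''(Z)=E(Z^3-3Z)h(Z)=-\int h\varphi'''$. □

In the next two lemmas, $\{y_i\}$ is a Poisson sample of scale $z$ and $k$ is an integer with $|k-z^2/6|\le2$. Give the point $y_i$ the time $\tau_i=U_i/y_i^2$. Let $\tau$ be the $k$th smallest time and $y_*$ the corresponding point, and put

$$W=Uy_*+\sum_{\tau_i>\tau}y_i.$$

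If there are fewer than $k$ points, put $\tau=\infty$ and $W=0$.

The pairs $(y_i,\tau_i)$ form a Poisson process with intensity $y^2\mathbf 1\{ty^2<1\}\nu(dy)\,dt$. The expected number of times below $t$ is

$$A(t)=\int\min(ty^2,1)\,d\nu\le tz^2,$$

and $\tau$ has density $A'A^{k-1}e^{-A}/(k-1)!$ on $(0,\infty)$. Given $\tau=t$, the point $y_*$ has law $y^2\mathbf 1\{ty^2<1\}\nu(dy)/A'(t)$. The later points form an independent Poisson process with intensity $(1-ty^2)_+\nu(dy)$.

Fix an absolute constant $t_0<1/6$ so small that, for large $z$,

$$\Pr(\tau<t_0)\le(t_0z^2)^k/k!\le e^{-z^2},\tag{3.2}$$

and put $L=t_0^{-1/2}$.

**LEMMA 3.2.** *There are absolute constants $\varepsilon_0$ and $z_1$ such that $\Pr(W>z^2)\le\bar\Phi(z)$ whenever $\varepsilon\ge\varepsilon_0$ and $z\ge z_1$.*

PROOF. We use the functions $a,b,\theta,t$ of $w$ from Lemma A.1.

First take $w=-1$. Then $a=3-e$, $b=1-2/e$ and $\theta=e/2$. Write $t_1=a\theta^2$ and $B=b+a/4=0.3346\ldots$. For all $u$,

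$$\tfrac14+(e^u-\tfrac14)_+(1-au^2)_+\le1+u+Bu^2.\tag{3.3}$$

This follows from $B>1/3$ when $e^u\le1/4$, and from (A.1) otherwise.

Put $G_i=1/4$ if $\tau_i\le t_1$, and $G_i=\max(1/4,e^{\theta y_i})$ otherwise. On $\{t_1<\tau<\infty\}$ we have $4^{-k}e^{\theta W}\le\prod G_i$. The conditional mean of $G_i$ given $y_i$ is the left side of (3.3) at $u=\theta y_i$, so $E\prod G_i\le e^{B\theta^2z^2}$. Since $\theta-B\theta^2-\frac16\log4=0.5098\ldots$,

$$\Pr(W>z^2,\ \tau>t_1)\le16e^{-0.509z^2}.\tag{3.4}$$

The function $t(w)$ is continuous and tends to $0$ as $w\to\infty$. Hence every $t\in[t_0,t_1]$ equals $t(w)$ for some $w$ in a fixed interval $[-1,w_1]$. Take the corresponding $\theta$, and put $\rho=1/(6t)$ and

$$K_t=\int(e^{\theta y}-1)(1-ty^2)_+\,d\nu.$$

By (A.1) and $\rho A(t)\le z^2/6$,

$$K_t+(\rho-1)A(t)\le\left(b\theta^2+\tfrac16\right)z^2-\gamma\int y^2\min\{(\theta y-w)^2,1\}\,d\nu.$$

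We have $\min(\theta^2y^2,1)\le2\min\{(\theta y-w)^2,1\}+2w^2$ and $|t-\frac16|\le C|w|$. Together with (A.2), these give

$$K_t-\theta z^2+(\rho-1)A(t)-\frac{z^2}6\log\rho\le-\frac{z^2}2-\gamma\varepsilon-\gamma z^2\left(t-\tfrac16\right)^2.\tag{3.5}$$

A Poisson variable with mean $\rho A(t)$ equals $k-1$ with probability at most $C/z$, and $A'\le z^2$. The density of $\tau$ at $t$ is therefore at most

$$Cz\,\rho^{-z^2/6}e^{(\rho-1)A(t)}.$$

Given $\tau=t$, let $V$ be the sum of the later points. Then $W\le V+L$, and exponential tilting by $\theta$ gives

$$\Pr(W>z^2\mid\tau=t)\le Ce^{K_t-\theta z^2}.\tag{3.6}$$

If $\varepsilon\le z$, the tilted law of $V/z$ has variance $1+O(\sqrt\varepsilon/z)$ and $\lambda_4=O(\varepsilon/z^4)$. By Lemma 3.1(i), the tilted law of $V$ then gives mass at most $C/z$ to each unit interval. In this case (3.6) holds with $C/z$ in place of $C$.

Integrate over $[t_0,t_1]$ using (3.5), and add (3.2) and (3.4). When $\varepsilon>z$, use $z\le Ce^{\gamma\varepsilon/2}$. In both cases,

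$$\Pr(W>z^2)\le C\bar\Phi(z)\left(e^{-\gamma\varepsilon/2}+e^{-\gamma z^2}\right).\qquad\square$$

For small $\varepsilon$ the problem is almost normal. The gain over the normal tail is then only of order $\varepsilon$, so every error term must be proportional to $\varepsilon$.

**LEMMA 3.3.** *There is an absolute constant $z_0$ such that, for $z\ge z_0$ and every Poisson sample of scale $z$,*

$$\Pr(|W|>z^2)\le2\bar\Phi(z).$$

PROOF. Reflecting $\nu$ changes the signs of $W$ and $\alpha$ and preserves $\varepsilon$. By Lemma 3.2 we may therefore assume $\varepsilon\le\varepsilon_0$. All $o(\cdot)$ terms refer to $z\to\infty$ and are uniform in $\nu$ and $k$.

*Step 1: the trimming time.* Represent $\tau$ as $t=A^{-1}(\Gamma)$, where $\Gamma$ is gamma distributed with shape $k$ and rate $1$, and $t=\infty$ if $\Gamma\ge\nu(\mathbb R)$. Put $s=\Gamma/z^2$ and $\xi=z(s-\frac16)$. Then $\xi$ converges in law to $N(0,\frac16)$, and $Ee^{C|\xi|}$ stays bounded for each $C$. Moreover,

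$$\Pr(s>z/\varepsilon)^{1/2}\le\left(2^ke^{-z^3/(2\varepsilon)}\right)^{1/2}=o(\varepsilon\bar\Phi(z)).\tag{3.7}$$

In Steps 1 and 2 we condition on a value $s\le z/\varepsilon$, so that $(1+s)\varepsilon/z\le C$. For all $r>0$ we have $0\le rz^2-A(r)\le(r+r^2)\varepsilon$. It follows that

$$s\le t\le2s,\qquad t-s\le C(1+s)^2\varepsilon/z^2.\tag{3.8}$$

Let $V$ be the sum of the later points with $|y|\le L$, and let $m=EV$. Its Lévy measure is $\omega\nu$, where $\omega(y)=(1-ty^2)_+\mathbf 1\{|y|\le L\}$. If $t\ge t_0$, neither $y_*$ nor a later point lies outside $[-L,L]$. If $t<t_0$, one does so with probability at most $C\varepsilon$.

The law of $y_*$ dominates the measure $z^{-2}y^2\omega\nu$, whose mass is at least $1-(1+t)\varepsilon/z^2$. Applying (3.1) with $f(x)=(x-z^2)_+$, we obtain

$$\Pr(W>z^2\mid s)\le\frac{E(V-m)(V-z^2)_+}{z^2}+\frac{(1+t)\varepsilon}{z^2}\Pr(V>z^2-L)+C\varepsilon\mathbf 1\{t<t_0\}.\tag{3.9}$$

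*Step 2: tilting.* Put $D(t)=\log Ee^V-z^2/2$ and $D_0=D(\frac16)$. For almost every $t$, (2.2) gives

$$D'(t)=-\int_{|y|\le L}(e^y-1)y^2\mathbf 1\{ty^2<1\}\,d\nu=-z\alpha+O((1+t)\varepsilon).$$

Also $D_0=O(\varepsilon)$. Hence, by (3.8),

$$D(t)=D_0-\xi\alpha+O\big((1+|\xi|)(1+s)\varepsilon/z\big).\tag{3.10}$$

Let $\tilde E$ denote expectation after tilting by $e^V$, and put $Y=(V-z^2)/z$. The tilted Lévy measure of $V$ is $e^y\omega\nu$. By (2.2) and (3.8), the tilted cumulants of $Y$ are

$$d=(\tfrac12-s)\alpha,\qquad v=1+\alpha/z,\qquad\lambda=\alpha/z^2,$$

and $m/z^2=-s\alpha/z$, each up to an error $O((1+s)^2\varepsilon/z)$. More precisely, the errors in $v$ and $\lambda$ are $O((1+s)\varepsilon/z^2)$, so $v\in[\frac12,2]$ and $|\lambda|\le1$. Finally, $\lambda_4=O(\varepsilon/z^4)$.

With $h_1(x)=z^2x_+e^{-zx}$ and $h_2(x)=zx_+^2e^{-zx}$, the first term on the right of (3.9) equals

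$$z^{-1}e^{-z^2/2}e^{D(t)}\,\tilde E\{(1-m/z^2)h_1(Y)+h_2(Y)\}.$$

Here $\int h_1=1$, $\int h_2=2/z^2$ and $\|h_1''\|+\|h_2''\|\le Cz^2$, so Lemma 3.1(ii) applies with error $O(\varepsilon/z^2)$. For the second term, Lemma 3.1(i) gives $\Pr(V>z^2-L)\le Cz^{-1}e^{-z^2/2}e^{D(t)}$. Define

$$F(\alpha,s)=e^{-\xi\alpha}\left\{\left(1+\frac{s\alpha}z\right)H_{h_1}+H_{h_2}\right\}\left((\tfrac12-s)\alpha,\ 1+\frac\alpha z,\ \frac\alpha{z^2}\right).$$

Using (3.10) and $1+s\le2+|\xi|$, we conclude that

$$\Pr(W>z^2\mid s)\le\frac{e^{-z^2/2}}z\left\{e^{D_0}F(\alpha,s)+\frac{C\varepsilon}ze^{C|\xi|}\right\}+C\varepsilon\mathbf 1\{t<t_0\}.\tag{3.11}$$

*Step 3: averaging.* Since $EZ(Z-z)_+=\bar\Phi(z)$, we have the exact identity

$$F(0,s)=\int(h_1+h_2)\varphi=ze^{z^2/2}\bar\Phi(z).$$

Let $G_z(\alpha)$ be $EF(\alpha,s)$ divided by this number, so that $G_z(0)=1$. From (3.2), (3.7) and (3.11),

$$\Pr(W>z^2)/\bar\Phi(z)\le e^{D_0}G_z(\alpha)+o(\varepsilon).\tag{3.12}$$

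As $z\to\infty$, $h_1$ tends to the unit mass at $0$, $h_2$ tends to $0$ in $L^1$, and $s\to\frac16$ in probability. The function $F$ and its first two derivatives in $\alpha$ are bounded by $Ce^{C|\xi|}$. Consequently $G_z$ converges, with two derivatives and uniformly on $|\alpha|\le\sqrt{\varepsilon_0}$, to

$$e^{\alpha^2/12}\,\varphi(\alpha/3)/\varphi(0)=e^{\alpha^2/36}.$$

Because $G_z(0)=1$, Taylor's formula gives

$$G_z(\alpha)+G_z(-\alpha)=2e^{\alpha^2/36}+o(\alpha^2).\tag{3.13}$$

*Step 4: the gain.* We have $D_0=-\int\Delta\,d\nu$, where

$$\Delta(y)=y+y^2/2-(e^y-1)(1-y^2/6)_+.$$

Inequality (A.1) with $w=0$ gives $\Delta(y)\ge\gamma\min(y^2,y^4)$. Near $0$, $\Delta(y)=y^4/24+O(|y|^5)$, so $\Delta(y)\ge y^4/30$ on a fixed interval $|y|\le y_0<1$. Points outside this interval contribute $O(\varepsilon/z)$ to $\alpha$. By the Cauchy–Schwarz inequality, $\alpha^2\le30\int\Delta\,d\nu+o(\varepsilon)$. Since $30<36$, for large $z$,

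$$D_0\le-\alpha^2/36-\gamma\varepsilon.$$

The same bound holds for the reflected sample, and $G_z(\pm\alpha)>0$ for large $z$. Adding the two versions of (3.12) and using (3.13) gives

$$\Pr(|W|>z^2)/\bar\Phi(z)\le2e^{-\gamma\varepsilon}+o(\varepsilon).$$

For large $z$, this is at most $2$ for all $\varepsilon\le\varepsilon_0$. □

**LEMMA 3.4.** *There is an absolute constant $p_0$ with the following property. Let $\ell$ satisfy Assumptions A and B, with $p=g'''(\beta_0)/g''(\beta_0)>0$. Suppose that $p\ge p_0$ or that $\ell$ is a LINEX loss. For a Poisson sample of scale $p$, put*

$$W=\frac1p\sum_i\left(y_i-\frac{y_i^2}6\right)+\frac p6.$$

*Then $E\ell(\beta_0+W)\le g(\beta_0)$.*

PROOF. Let $\kappa$ be the measure $e^{-px}\ell''(\beta_0+p+dx)$ divided by $e^{p^2/2}g''(\beta_0)$. Completing the square gives

$$\psi(d):=(\kappa*\varphi)(d)=e^{-pd}g''(\beta_0+d)/g''(\beta_0).$$

Convolution preserves log-concavity, so $g''$ is log-concave. By the choice of $p$,

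$$\psi\le\psi(0)=1,\qquad\psi'(0)=0.\tag{3.14}$$

In particular, $\kappa$ gives mass at most $C$ to each unit interval. Let $q(x)=p^2x_+e^{-px}$ and $h=\kappa*q$, a bounded function. Comparing second derivatives shows that, for a constant $c_\ell>0$,

$$\ell(\beta_0+x)=(\text{an affine function of }x)+c_\ell\,e^{px}h(x-p).\tag{3.15}$$

Put $Y=W-p$ and $D=\log Ee^{pW}-p^2/2$, and let $\tilde E$ refer to tilting by $e^{pW}$. Since $EW=0$, it suffices by (3.15) to show that

$$e^D\tilde Eh(Y)\le Eh(Z).\tag{3.16}$$

By Lemma A.2,

$$D=\int\left(e^{y-y^2/6}-1-y-y^2/3\right)d\nu\le-\gamma\varepsilon.$$

For a LINEX loss $h$ is constant, and (3.16) follows.

Now let $p$ be large. Then $h\le Cp$ and $Eh(Z)=(\psi*q)(0)=1+O(1/p)$. This proves (3.16) for $\varepsilon>p$, so assume $\varepsilon\le p$.

We claim that $\|h''\|\le Cp^2$. This is clear if $\kappa$ is a point mass. Otherwise its density is unimodal. Cutting the density at a large constant height writes it as a function of variation at most $C$ plus a function of integral at most $C$. The claim follows from $\|q'\|_{L^1}\le Cp$ and $\|q''\|\le Cp^2$.

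Apply (2.2) to $u^je^u$, where $u=y-y^2/6$ and $1\le j\le4$. The tilted cumulants of $Y$ are

$$d=\alpha/6,\qquad v=1+2\alpha/(3p),\qquad\lambda=\alpha/p^2,$$

each up to $O(\varepsilon/p)$, and $\lambda_4=O(\varepsilon/p^4)$. By Lemma 3.1,

$$\tilde Eh(Y)=F(\alpha)+O(\varepsilon/p),\qquad F(\alpha)=H_h\left(\frac\alpha6,\ 1+\frac{2\alpha}{3p},\ \frac\alpha{p^2}\right).$$

Write $\partial$ for differentiation. Since $(1+\partial/p)^2q$ is the unit mass at $0$,

$$F'(0)=\tfrac16\,\partial(1+\partial/p)^2(\psi*q)(0)=\tfrac16\psi'(0)=0.$$

For $|x|\le\sqrt p$ we have $F''(x)=\psi''(x/6)/36+O(p^{-1/2})$. Integrating twice and using (3.14) gives $F(\alpha)\le F(0)+C\varepsilon/\sqrt p$, where $F(0)=Eh(Z)$. The ratio of the two sides of (3.16) is thus at most $e^{-\gamma\varepsilon}(1+C\varepsilon/\sqrt p)$, which is at most $1$ for large $p$. □

**LEMMA 3.5.** *Let $\ell$ satisfy Assumption A. Suppose that $3\beta_0g''(\beta_0)+g'''(\beta_0)$ is nonzero, with sign $\varsigma$. Let $G$ be gamma distributed with shape $j$ and rate $1$. There is $\gamma_\ell>0$ such that, for large $j$, for $0\le1-r\le2j^{-3/4}$ and for all real $d$,*

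$$E\left[\ell\left(\frac{r(d-\varsigma G)}{\sqrt G}\right);\ |G-j|\le j^{5/8}\right]\ge g(\beta_0)+\frac{\gamma_\ell}{\sqrt j}.$$

PROOF. Put $\delta=\varsigma/\sqrt j$, $G=j(1-\delta Y)$ and $d=\varsigma j+\beta\sqrt j$. The argument of $\ell$ is $r(\beta+Y)/\sqrt{1-\delta Y}$, and $Y$ is asymptotically standard normal. By (A1) and (A3), there is $B$ such that, for $|\beta|>B$ and large $j$, the expectation exceeds $g(\beta_0)$ by a fixed amount.

Let $|\beta|\le B$. By Stirling's formula, the density of $Y$ on $|y|\le j^{1/8}$ is

$$\varphi(y)\left\{1-\tfrac13\delta(y^3-3y)+O\big(j^{-1}(1+y^6)\big)\right\}.$$

On this range the argument of $\ell$ increases with $Y$. After a change of variables, its density at $\beta+x$, for $|x|\le\frac12j^{1/8}$, is

$$\varphi(x)\left\{1+\tfrac16\delta\left[(x^3-3x)+3\beta(x^2-1)+3x\right]+O\big(j^{-3/4}(1+x^6)\big)\right\}.$$

By (A2) and $\ell\ge0$, the expectation is at least

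$$g(\beta)+\tfrac16\delta\{g'''(\beta)+3\beta g''(\beta)+3g'(\beta)\}-O(j^{-3/4}).$$

In a neighborhood of $\beta_0$, the middle term is at least a positive multiple of $j^{-1/2}$. On the rest of $[-B,B]$, $g-g(\beta_0)$ is bounded away from zero. □

## 4. Main theorems

**THEOREM 4.1.** *Let $z>z_0$, where $z_0$ is the absolute constant of Lemma 3.3, and let $k=\lceil z^2/6\rceil$. Then*

$$\lim_{n\to\infty}\sup_{P\in\mathcal P}P\left(|T_{n,k}-\mu|>\frac{z\sigma}{\sqrt n}\right)=\lim_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P}P\left(|T_n-\mu|>\frac{z\sigma}{\sqrt n}\right)=2\bar\Phi(z).$$

PROOF. In view of (2.1), only the upper bound for $T_{n,k}$ is needed. Put $x_i=(X_i-\mu)/(\sigma\sqrt n)$ and $\bar x=n^{-1}\sum_{i\le n}x_i$. If $w_i$ are the weights in Definition 2.1, then

$$\frac{\sqrt n(T_{n,k}-\mu)}\sigma=\frac n{n-k+U}\,W_n,\qquad W_n=\sum_{i\le n}w_ix_i.$$

The weights are determined by times $\tilde\tau_i$ that, given the data, are independent and uniform on $(0,(x_i-\bar x)^{-2})$. Let $\tau_i$, $i\ge1$, be the analogous times with $x_i$ in place of $x_i-\bar x$. Let $N$ be an independent Poisson variable with mean $n$. Let $W'$ be the trimmed sum of Section 3, formed from $(x_i,\tau_i)$, $i\le N$, with the same $U$.

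Put $M=n^{1/4}$. Given the data, the laws of $\min(\tau_i,M)$ and $\min(\tilde\tau_i,M)$ differ in total variation by at most $M|x_i^2-(x_i-\bar x)^2|$. Moreover,

$$E\sum_{i\le n}|x_i^2-(x_i-\bar x)^2|\le3/\sqrt n.$$

The expected number of indices between $n$ and $N$ with $\tau_i<M$ is at most $M/\sqrt n$. We can therefore couple the two systems so that, with probability at least $1-4n^{-1/4}$, their times below $M$ coincide.

An index whose time is at least $M$ in either system has $|x_i|\le M^{-1/2}+|\bar x|$. On the coupling event, then,

$$|W_n-W'|\le\Big|\sum_{i\le n}x_i-\sum_{i\le N}x_i\Big|+2k(M^{-1/2}+|\bar x|).$$

The first term has second moment at most $n^{-1/2}$, and $E\bar x^2=n^{-2}$. Thus $W_n-W'\to0$ in probability, uniformly over $\mathcal P$.

Take $z'\in(z_0,z)$ with $|k-z'^2/6|\le2$. Lemma 3.3, applied to the points $z'x_i$, gives $\Pr(|W'|>z')\le2\bar\Phi(z')$ for every $n$ and $P$. Let $n\to\infty$ and then $z'\uparrow z$. □

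**THEOREM 4.2.** *Let $\ell$ satisfy Assumption A, and suppose that*

$$3\beta_0g''(\beta_0)+g'''(\beta_0)\ne0.\tag{4.1}$$

*Then, for every $\eta\in(0,1)$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\sup_{P\in\mathcal P_\eta}R_n(T_n,P)>g(\beta_0).$$

PROOF. Let $\varsigma$ be the sign of the left side of (4.1). Take a large integer $a$ and put $M=a^4$. Let $P_\lambda$ give mass $\lambda/n$ to $\varsigma\sqrt{n/M}$ and the rest to $0$. For large $n$, $P_\lambda\in\mathcal P_\eta$ for all $\lambda$ in $I=[M(1-\eta),M(1+\eta)]$.

The number $N$ of nonzero observations is sufficient. With $d=\sqrt{nM}\,T_n$, condition (A1) shows that the loss satisfies

$$\ell\left(\frac{d-\varsigma\lambda}{\sqrt{\lambda(1-\lambda/n)}}\right)\ge\ell\left(\frac{d-\varsigma\lambda}{\sqrt\lambda}\right).$$

The maximum risk is at least the integral of the risk over $I$ against the gamma prior with shape $a$ and mean $M$. In this integral, keep only the finitely many values of $N$ for which $j=N+a$ satisfies $|j/M-1|\le\eta/2$. For these values, the ratio of the binomial to the Poisson probability tends to $1$ uniformly on $I$. We may thus take $N$ to be Poisson with mean $\lambda$.

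Under the untruncated prior, the posterior law of $\lambda$ is that of $r^2G$, where $G$ has shape $j$ and $r=(1+a/M)^{-1/2}$. For large $a$ and the retained $j$, we have $1-r\le2j^{-3/4}$, and $|G-j|\le j^{5/8}$ implies $\lambda\in I$. By Lemma 3.5, the posterior expected loss on $\{\lambda\in I\}$ is at least $g(\beta_0)+\gamma_\ell/\sqrt{2M}$, whatever $d$ is.

Chernoff's bounds for the gamma and Poisson laws show that the discarded values of $j$ have marginal probability exponentially small in $a$. The limiting minimax risk is therefore at least

$$\{1-o(a^{-2})\}\left\{g(\beta_0)+\frac{\gamma_\ell}{\sqrt2\,a^2}\right\},$$

which exceeds $g(\beta_0)$ for a large fixed $a$. □

**THEOREM 4.3.** *Let $\ell$ satisfy Assumptions A and B, and put $p=g'''(\beta_0)/g''(\beta_0)$. Suppose that $\ell$ is a LINEX loss or that $|p|\ge p_0$, where $p_0$ is the absolute constant of Lemma 3.4. Let $T_n$ be the point of $[-1,1]$ nearest to*

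$$\bar X+\frac1{\sqrt n}\left\{\beta_0-\frac p6(S_n^2-1)\right\}.\tag{4.2}$$

*Then $\sup_{P\in\mathcal P_0}R_n(T_n,P)\to g(\beta_0)$.*

PROOF. By reflection we may assume $p>0$. Constants may now depend on $\ell$, and all limits are uniform over $\mathcal P_0$. Put $x_i=(X_i-\mu)/\sqrt n$. The normalized error of (4.2) is $\beta_0+W_n$, where

$$W_n=\sum_{i\le n}\left(x_i-\frac p6x_i^2\right)+\frac p6+\frac p6(\bar X-\mu)^2.$$

Let $W$ be the variable of Lemma 3.4 formed from the points $px_i$, $i\le N$, where $N$ is Poisson with mean $n$. Since $E|N-n|\le\sqrt n$, we have $E|W_n-W|\to0$. Also $E|W|\le C$.

Let $\Omega_n$ be the event that at least half of the observations lie within $2$ of $\mu$. By the inequalities of Chebyshev and Hoeffding, $\Pr(\Omega_n^c)\le e^{-n/8}$. By (3.15), the loss of $T_n$ never exceeds $Ce^{C\sqrt n}$. Hence $\Omega_n^c$ contributes $o(1)$ to the risk.

On $\Omega_n$ we have $|\bar X-\mu|\le2+\sqrt2S_n$, so $\sum_{i\le n}x_i^2\le5S_n^2+8$ and

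$$W_n\le C+\sum_{i\le n}(x_i-px_i^2/30).$$

Since $e^{2p(x-px^2/30)}\le1+2px+Cx^2$, both $E[e^{2pW_n};\Omega_n]$ and $Ee^{2pW}$ are bounded. The last term in (3.15) is continuous and lies between $0$ and $Ce^{px}$. Its expectation at $W_n$ on $\Omega_n$ therefore differs by $o(1)$ from its expectation at $W$ on $\Omega_n$. The same holds for the affine term, because $E|W_n-W|\to0$.

Projection onto $[-1,1]$ does not increase the loss. Consequently

$$R_n(T_n,P)\le E[\ell(\beta_0+W);\Omega_n]+o(1)\le g(\beta_0)+o(1)$$

by Lemma 3.4. The reverse inequality for the supremum is (2.1). □

**REMARK 4.4.** For each fixed $P$ in the relevant class, the estimators in Theorems 4.1 and 4.3 equal $\bar X+\beta_0\sigma/\sqrt n+o_P(n^{-1/2})$, as Takagi's necessary condition requires. Uniform attainment is decided by terms that this condition does not see.

With the unnormalized loss $\ell(\sqrt n(T_n-\mu))$, Theorem 4.3 remains true if $\sigma=1$ is relaxed to $\sigma\le1$. Indeed, each such $P$ is a total variation limit of laws with the same mean and variance $1$, and the loss of $T_n$ is bounded for fixed $n$.

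**REMARK 4.5.** We have not computed $z_0$ or $p_0$, and we do not claim that Theorem 4.1 covers conventional levels such as 95%. We do not know whether the bound is attainable for all $z>0$ in Theorem 4.1, or for all $p$ in Theorem 4.3. Theorem 4.2 and the LINEX case of Theorem 4.3 involve no threshold.

## 5. Examples

In each example $g''(\beta_0)>0$, so (4.1) reads $3\beta_0+p\ne0$, where $p=g'''(\beta_0)/g''(\beta_0)$.

**5.1. Weighted zero–one loss.** Let $\ell(x)=c_1\mathbf 1\{x>z\}+c_2\mathbf 1\{x<-z\}$ with $c_1,c_2,z>0$. Then $g(\beta)=c_1\bar\Phi(z-\beta)+c_2\bar\Phi(z+\beta)$, and

$$\beta_0=\frac{\log(c_2/c_1)}{2z},\qquad p=-2\beta_0,\qquad3\beta_0+p=\beta_0.$$

For $z>z_0$, Theorems 4.1 and 4.2 give a complete answer: *the bound is attained uniformly over all distributions with finite variance if and only if $c_1=c_2$.*

**5.2. Linear loss.** Let $\ell(x)=c_1x_++c_2(-x)_+$ with $c_1,c_2>0$. Here $\ell''$ is a point mass, $\beta_0=\Phi^{-1}(c_2/(c_1+c_2))$ and $p=-\beta_0$. If $c_1\ne c_2$, the bound $(c_1+c_2)\varphi(\beta_0)$ is unattainable on $\mathcal P_\eta$ for every $\eta>0$. If $|\beta_0|\ge p_0$, it is attained on $\mathcal P_0$ by the projection of

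$$\bar X+\frac{\beta_0}{\sqrt n}\cdot\frac{5+S_n^2}6.$$

**5.3. LINEX loss.** Let $\ell(x)=c_2(e^{c_1x}-c_1x-1)$ with $c_1\ne0$ and $c_2>0$. Then $\beta_0=-c_1/2$ and $p=c_1$. The bound $c_1^2c_2/2$ is unattainable on $\mathcal P_\eta$ for every $\eta>0$. For every $c_1\neq0$, it is attained on $\mathcal P_0$ by the projection of

$$\bar X-\frac{c_1}{2\sqrt n}\cdot\frac{2+S_n^2}3.$$

Thus Takagi's shift is computed from two parts of the known variance and one part of the sample variance.

## APPENDIX

Let $J(w)=\int_0^1(1-r)e^{rw}dr=(e^w-1-w)/w^2$, and define

$$a=e^{-w}J'(w),\qquad b=J(w)-J'(w)=\int_0^1(1-r)^2e^{rw}dr,\qquad\theta=\frac1{2J(w)},\qquad t=a\theta^2.$$

At $w=0$ these equal $\frac16,\frac13,1,\frac16$. For $w\ge0$ we have $a\le\frac16$, so $t\to0$ as $w\to\infty$.

**LEMMA A.1.** *For each $w_1>0$ there is $\gamma>0$ such that, for $-1\le w\le w_1$ and all real $u$,*

$$e^u(1-au^2)_+\le1+u+bu^2-\gamma u^2\min\{(u-w)^2,1\},\tag{A.1}$$

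$$\theta-b\theta^2-\tfrac16(1+\log6t)\ge\tfrac12+\gamma w^2.\tag{A.2}$$

PROOF. Since $b\ge1-2/e>1/4$, we have $1+u+bu^2\ge(b-\frac14)u^2$. This proves (A.1) when $au^2\ge1$. In general,

$$1+u+bu^2-e^u(1-au^2)=u^2\int_0^1(1-r)e^{rw}\left\{1-r+re^{u-w}-e^{r(u-w)}\right\}dr.\tag{A.3}$$

The expression in braces increases as $u$ moves away from $w$. It is at least $\gamma r(1-r)(u-w)^2$ for $|u-w|\le1$. This completes the proof of (A.1).

Inequality (A.2) is an equality at $w=0$, so let $w\ne0$. Put $x=w/\theta=2(e^w-1-w)/w$ and $\lambda=x^{-2}$. The number $x$ increases with $w$, so $x\ge-2/e>-1$. Integration by parts gives $1+bw=2J(w)$, that is, $x=w+bw^2$. Taking $u=w$ in (A.3) now yields $(\lambda-t)e^w=\lambda(1+x)$.

The function $K(m,m')=m\log(m/m')-m+m'$ is convex and homogeneous, hence subadditive. The preceding identities give $K(\lambda(1+x),\lambda-t)=\theta-b\theta^2-t$. The left side of (A.2) therefore equals

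$$K(\lambda(1+x),\lambda-t)+K(\tfrac16,t)\ge K(\lambda(1+x)+\tfrac16,\lambda)=\frac12+\frac{f(x)}{x^2},$$

where $f(x)=K(1+x+x^2/6,1)-x^2/2$. We have $f(0)=f'(0)=0$ and

$$\frac d{dx}\,\frac{f'(x)}{1+x/3}=\frac{x^2/6+x^3/27}{(1+x+x^2/6)(1+x/3)^2}>0\qquad(x>-1,\ x\ne0).$$

Thus $f(x)>0$ for $x\ne0$, and $f(x)\sim x^4/72$ as $x\to0$. Since $x\sim w$ near $0$, (A.2) follows by compactness. □

Without its last term, the next inequality is that of Delyon (2009).

**LEMMA A.2.** *There is $\gamma>0$ such that $e^{u-u^2/6}\le1+u+u^2/3-\gamma\min(u^2,u^4)$ for all real $u$.*

PROOF. The derivative of $\log(1+u+u^2/3)-u+u^2/6$ is $u^3/\{9(1+u+u^2/3)\}$. Hence $1+u+u^2/3-e^{u-u^2/6}$ is positive for $u\ne0$. It is asymptotic to $u^4/36$ at $0$ and to $u^2/3$ at $\pm\infty$. □
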